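# The Exact Price of Unknown Subgroups in Latent Supervised Clustering

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Subgroup analysis seeks regression effects within subpopulations whose membership is not observed. Latent supervised clustering was introduced to do this without a model for the subgroup boundaries or the error distribution. In this article, we determine how accurately it can be done. The subgroups are arbitrary measurable subsets of a $d$-dimensional covariate space, and their number and the common error distribution are unknown. We show that the coefficients can be estimated at the root-$n$ rate in every dimension under a bounded error variance. For regular error densities, we find the exact local asymptotic minimax covariance and construct an estimator that attains it. For two normal subgroups $\Delta$ standard deviations apart, the optimal variance of their contrast is the oracle variance divided by $1-\Delta^2/\sinh(\Delta^2)$. We also find a sharp dimension threshold for subgroups of finite perimeter, the structure that neighbor-based fusion exploits. The oracle estimator can be matched when $d=1$, and approached but not matched when $d=2$. When $d\ge3$, a perimeter bound does not reduce the local minimax risk at all.

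**KEYWORDS:** Fusion penalty; Local asymptotic minimaxity; Oracle property; Precision medicine; Semiparametric efficiency; Subpopulation identification

## 1. Introduction

The relationship between a clinical outcome and its predictors often differs among groups of patients that nobody has specified in advance. An investigator then needs the number of groups, the effect within each, and a valid standard error. With known groups this would be ordinary regression. The basic question is how much accuracy is lost because they are unknown.

One line of work answers this by modeling membership. Wei and Kosorok (2013) separate two Gaussian components by a hyperplane, and Shen and He (2015) use a logistic-normal mixture. Root-$n$ estimators are also available with normal errors and smooth mixing proportions (Huang and Yao 2012), and for two groups separated by a twice differentiable curve (Lee and Wang 2021). With unspecified errors, Hunter and Young (2012) and Kitamura and Laage (2018) study identification and estimation of regression mixtures. Gassiat and Rousseau (2016) estimate the number of components of a translation mixture, and the locations at the root-$n$ rate, using serial dependence of the labels.

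A second line gives every subject its own coefficient and fuses these by a penalty. Its standard guarantee is that the *oracle* estimator, computed from the true labels, is a local minimizer (Ma and Huang 2017; Ma, Huang, and Zhang 2018). Teng et al. (2026) obtain oracle efficiency within a parameter region centered at the true labels. Such results leave open whether any rule based on the data can find that minimizer. Chen et al. (2021) proposed latent supervised clustering (LSC), a convex method that fuses neighbors in covariate space. Their stated aim was to dispense with both parametric boundaries and distributional assumptions. To our knowledge, the best accuracy achievable under that aim has not been determined.

This article makes three contributions. First, we estimate the number of groups consistently and the coefficients at the root-$n$ rate for every measurable partition. Second, we find the exact efficiency bound and attain it. The bound differs from the oracle bound even though membership is a deterministic function of observed covariates. Third, we determine when finite perimeter restores the oracle property. In three or more dimensions it gives no first-order minimax gain to any method.

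Several of our tools have precedents. Removing a label by multiplying over components is used by Vidal et al. (2003), and moment equations free of latent variables are the subject of Bonhomme (2012). Efficiency through a growing set of moments follows Chamberlain (1987) and Donald, Imbens, and Newey (2003). Lower bounds from random fine-scale perturbations appear in Ritov and Bickel (1990) and Robins et al. (2009). Our low-dimensional estimator trims near boundaries, as Lee and Wang (2021) do.

Section 2 gives the model and defines the bound. Section 3 presents the estimator and the theorems, and Section 4 evaluates the bound in examples. Section 5 discusses limitations. All proofs are in the supplementary materials at the end.

## 2. Methodology

We observe $n$ independent copies of $(W,Y)$, where $W\in[0,1]^d$ and

$$Y=x(W)^T\beta_{g(W)}+z(W)^T\gamma+\varepsilon. \tag{1}$$

The known features $x$ and $z$ carry the heterogeneous and homogeneous effects. The unknown measurable map $g:[0,1]^d\to\{1,\dots,K\}$ defines the subgroups $S_k=\{g=k\}$, and $K$ is unknown. Put $\theta=(\beta_1,\dots,\beta_K,\gamma)$ and

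$$m_k(w;\theta)=x(w)^T\beta_k+z(w)^T\gamma=X_k(w)^T\theta .$$

A subscript $g$ means $k=g(w)$. Let $\iota$ have ones in the $K$ intercept positions and zeros elsewhere. The error has distribution $F$ and characteristic function $\phi$, and $P_n$ denotes a sample average. We assume throughout:

- **(C1)** $W$ has a density bounded away from zero and infinity. The coordinates of $(x,z)$ are Lipschitz, the first coordinate of $x$ is 1, and every nontrivial linear combination of them is nonzero almost everywhere.
- **(C2)** The $\beta_k$ are distinct, each $S_k$ has positive probability, and $\max_k\|m_k\|_\infty<1$.
- **(C3)** $\varepsilon$ is independent of $W$, $E\varepsilon=0$, and $E\varepsilon^2<1$.

Condition (C1) covers linear and polynomial regression. The bounds by 1 amount to knowing some upper bound and rescaling $Y$. The regression surfaces may cross or be parallel. Estimates are always relabeled to be closest to $\theta$.

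We call $F$ *regular* if $E\varepsilon^4<1$ and $F$ has a positive, absolutely continuous density $f$ with finite Fisher information such that

$$E\sup_{|u|\le2}\{f(\varepsilon-u)/f(\varepsilon)\}^2<\infty .$$

After rescaling, this includes the normal, Laplace and logistic laws, Student laws with more than four degrees of freedom, and centered finite mixtures of these.

For regular $F$, consider square integrable functions of $(W,\varepsilon)$, and define

$$s(w,e)=-X_g(w)\frac{f'(e)}{f(e)},\qquad L_k(w,e)=\frac{f\{e-m_k(w)+m_g(w)\}}{f(e)} .$$

Thus $s$ is the score for $\theta$, and $L_k$ is the likelihood ratio of label $k$ to the true label. Let $\mathcal T_F$ consist of the functions $r(e)$ with $Er(\varepsilon)=E\varepsilon r(\varepsilon)=0$. Let $\mathcal T_g$ be the closed span of the functions $1_Q(w)\{L_k(w,e)-1\}$, over all $k$ and all dyadic cubes $Q$. Let $\mathcal T$ be the closure of $\mathcal T_F+\mathcal T_g$, and set

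$$s^*=s-\operatorname{Proj}_{\mathcal T}s,\qquad V_*=(Es^*s^{*T})^{-1}. \tag{2}$$

The space $\mathcal T_g$ is what an oracle does not pay for. It would be natural if labels were random. It matters here because many tiny islands of one subgroup inside another can imitate random labels.

## 3. Algorithms

Our efficient estimator never assigns a subject to a subgroup. It uses estimating equations that are exactly unbiased whichever label is true.

### 3.1. Model Reformulation

Put $\tau=1/(2K)$, $\xi_k(w)=e^{i\tau m_k(w)}$ and $\omega_l=1/\phi(l\tau)$ for $0\le l\le 2K$. By (C3), $|\phi|\ge1/2$ on $[-1,1]$. Define

$$\chi=\prod_{j<k}|\xi_j-\xi_k|^2,\qquad \sum_{l=0}^{K-1}a_{kl}\zeta^l=\chi\prod_{j\ne k}\frac{\zeta-\xi_j}{\xi_k-\xi_j},\qquad U_k(w,y)=\operatorname{Re}\sum_{l=0}^{K-1}a_{kl}(w)\,\omega_le^{il\tau y}.$$

The factor $\chi$ cancels the denominators, so $U_k$ is bounded and smooth in $(\theta,\omega)$. Also $\chi>0$ almost everywhere. Since $E(\omega_le^{il\tau Y}\mid W)=\xi_g^l$,

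$$E(U_k\mid W)=\chi(W)1_{S_k}(W). \tag{3}$$

For a power of two $M\ge2K$, let $t$ range over $\{j\tau/M:1\le j\le M^2\}$. Treating complex entries as pairs of real ones, put

$$T(y)=\big(1,y,(e^{ity})_t\big),\quad \nu=(\phi(t))_t,\quad \eta=(\theta,\nu),\quad \mu_k(w;\eta)=\big(1,m_k,(\phi(t)e^{itm_k})_t\big).$$

Then $E\{T(Y)\mid W\}=\mu_g$. Each $U_k$ is linear in $T(y)$, so we may write

$$\rho(w,y;\eta)=\chi T(y)-\sum_kU_k\mu_k=A(w;\eta)T(y).$$

The computation behind (3) shows that, identically in $w$ and $\eta$,

$$A(w;\eta)\mu_k(w;\eta)=0,\qquad k=1,\dots,K. \tag{4}$$

Where $\chi>0$, the kernel of $A$ is exactly the span of the $\mu_k$. Let $G$ stack the vectors $1_Q(w)\rho(w,y;\eta)$ over the dyadic cubes of side $M^{-2}$. By (4), $EG=0$ at the true $\eta$, for every partition.

### 3.2. Algorithmic Design and Convergence Properties

**Algorithm 1** (Label-free one-step estimator)

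1. Compute $\hat K$ and $\tilde\eta=(\tilde\theta,\tilde\nu)$ as in Section 3.3, with $M$ the smallest power of two that is at least $\max(2\hat K,\log n)$.
2. At $\tilde\eta$, evaluate $\bar G=P_nG$, $\hat\Omega=P_nGG^T$ and $\hat D=P_n\partial_\eta G$. Let $\hat D_\theta$ contain the columns of $\hat D$ that belong to $\theta$.
3. With $\lambda=n^{-1/10}$, set $\hat B=-(\hat D\hat D^T+\lambda\hat\Omega+\lambda^2I)^{-1}\hat D_\theta$.
4. Return $\hat\theta=\tilde\theta+\hat B^T\bar G$ and $\hat V=\hat B^T\hat\Omega\hat B$.

None of these choices requires knowledge of the partition or of the shape of $F$.

#### 3.2.1. Convergence for an Arbitrary Error Distribution

**Theorem 3.1.** Under (C1)–(C3), $P(\hat K=K)\to1$ and $\tilde\theta-\theta=O_P(n^{-1/2})$. If $E\varepsilon^4<1$, then also $\hat\theta-\theta=O_P(n^{-1/2})$.

#### 3.2.2. The Exact Efficiency Bound

Let $\operatorname{Per}(g)=\sum_k|D1_{S_k}|\{(0,1)^d\}$ be the total perimeter of the partition. Up to weights, this is the continuum limit of a fusion penalty on a neighborhood graph (García Trillos and Slepčev 2016).

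For $c>0$ and $0<\varrho\le\infty$, let $\mathcal U_n(c,\varrho)$ consist of the triples $(\theta',F',g')$ with $K$ groups that satisfy (C2), (C3), $\int e^4dF'<1$, and

$$|\theta'-\theta|+\mathrm H(F',F)+P\{g'(W)\ne g(W)\}\le c/\sqrt n,\qquad \operatorname{Per}(g')\le\operatorname{Per}(g)+\varrho .$$

Here $\mathrm H$ is Hellinger distance. Fix a bounded continuous loss $\ell\ge0$ with symmetric convex sublevel sets. The local asymptotic risk of an estimator sequence $\check\theta$ is

$$\mathcal R(\check\theta;\varrho)=\lim_{c\to\infty}\limsup_{n\to\infty}\sup_{\mathcal U_n(c,\varrho)}E'\ell\{\sqrt n(\check\theta-\theta')\}.$$

**Theorem 3.2.** Let $F$ be regular. The inverse in (2) exists, and the following hold.

(a) We have $\sqrt n(\hat\theta-\theta)\Rightarrow N(0,V_*)$, and $\hat V\to V_*$ in probability. Moreover, $\mathcal R(\hat\theta;\varrho)=E\ell\{N(0,V_*)\}$ for every $\varrho$.

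(b) Every estimator satisfies $\mathcal R(\check\theta;\infty)\ge E\ell\{N(0,V_*)\}$.

(c) If $d\ge3$ and $\operatorname{Per}(g)<\infty$, every estimator satisfies $\mathcal R(\check\theta;\varrho)\ge E\ell\{N(0,V_*)\}$ for every $\varrho>0$.

**Remark 1.** Part (a) gives valid Wald intervals with no condition on the boundaries. Part (c) applies even when the true boundary is a hyperplane and its perimeter is known to any fixed accuracy. All competing models have deterministic labels.

#### 3.2.3. The Oracle Property and the Dimension

Let $\hat\theta^{\rm or}(g)$ be the least squares estimator computed with the labels $g(W_i)$. Define

$$r_n(g)=E_g\min\{1,\sqrt n\,|\check\theta-\hat\theta^{\rm or}(g)|\},\qquad \Gamma(\check\theta,g)=\limsup_n r_n(g).$$

Thus $\check\theta$ has the oracle property at $g$ exactly when $\Gamma(\check\theta,g)=0$.

Let $\mathcal G$ be the set of finite-perimeter partitions into $K$ nonnull sets, with metric $\|g-g'\|_{BV}=\sum_k\|1_{S_k}-1_{S_k'}\|_{BV}$. It is an open subset of a complete metric space. A property is *generic* if it holds outside a countable union of nowhere dense sets. By Baire's theorem, countably many generic properties hold simultaneously on a dense set.

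**Theorem 3.3.** Fix $\theta$ with $K\ge2$, and a regular $F$.

(a) If $d=1$, there is an estimator with $\Gamma(\check\theta,g)=0$ for all $g\in\mathcal G$.

(b) If $d=2$, there are estimators $\check\theta^{(N)}$ with $\lim_{N\to\infty}\Gamma(\check\theta^{(N)},g)=0$ for all $g\in\mathcal G$. However, every estimator has $\Gamma(\check\theta,g)>0$ for generic $g$.

(c) If $d\ge3$, there is $\Gamma_0>0$ such that every estimator has $\Gamma(\check\theta,g)\ge\Gamma_0$ for generic $g$.

The estimators in (a) and (b) do not depend on $K$, $\theta$, $F$ or $g$.

**Remark 2.** There is no conflict with theorems stating that the oracle is a local minimizer of a fusion objective. Theorem 3.3 shows that for $d\ge2$, no choice of initial value or tuning rule selects that minimizer with probability tending to one for all finite-perimeter partitions.

### 3.3. Finding an Initial Point

For a candidate number of groups $J$, use $\tau=1/(2J)$. Take a $J$-group parameter $\vartheta$ with $\max_j\|m_j(\cdot;\vartheta)\|_\infty\le2$, and complex numbers $\omega_0=1,\omega_1,\dots,\omega_{2J}$. Write

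$$\prod_{j=1}^J\{\zeta-e^{i\tau m_j(w;\vartheta)}\}=\sum_{l=0}^Jc_l(w)\zeta^l,\qquad \Psi_r=\sum_{l=0}^Jc_l(w)\,\omega_{l+r}e^{i(l+r)\tau y},\quad 0\le r\le J.$$

**Lemma 3.1.** Let $J\le K$.

(i) All $E(\Psi_r\mid W)$ vanish almost surely if and only if $J=K$ and, after relabeling, $\vartheta=\theta+a\iota$ and $\omega_l=e^{il\tau a}/\phi(l\tau)$ for some real $a$.

(ii) At the solution with $a=0$, their derivatives in a direction $(v,\dot\omega)$ all vanish almost surely only if $v=\alpha\iota$ and $\dot\omega_l=il\tau\alpha/\phi(l\tau)$ for some real $\alpha$.

Minimize $\Phi_n=\max_r\sup_Q|P_n(1_Q\Psi_r)|$, with the supremum over dyadic cubes, subject also to $|\omega_l|\le2$ and $\sum_jm_j(0;\vartheta)=0$. Let $\hat K$ be the first $J\le n$ whose minimum is at most $n^{-1/3}$, and let $(\tilde\vartheta,\tilde\omega)$ be a minimizer. Evaluate $\chi$ and $U_k$ there to obtain $\tilde\chi$ and $\tilde U_k$. Restore the common intercept by

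$$\tilde\theta=\tilde\vartheta+\iota\,\frac{P_n\{\tilde\chi Y-\sum_k\tilde U_km_k(W;\tilde\vartheta)\}}{P_n\tilde\chi}. \tag{5}$$

Finally, summing over cubes of side $M^{-2}$, define the entries of $\tilde\nu$ by

$$\tilde\phi(t)=\frac{\sum_Q\overline{\hat d_Q(t)}\,P_n(1_Q\tilde\chi e^{itY})}{\sum_Q|\hat d_Q(t)|^2},\qquad \hat d_Q(t)=P_n\Big(1_Q\sum_k\tilde U_ke^{itm_k(W;\tilde\theta)}\Big). \tag{6}$$

Any undefined quantity may be assigned arbitrarily.

## 4. Numerical Analysis

The following calculations evaluate (2) exactly. They involve no simulation.

**Example 1.** *Two normal subgroups.* Let $K=2$ and $x=1$, with no $z$. Let the errors be $N(0,\sigma^2)$, although the analyst does not know this. Put $\pi_k=P(S_k)$ and $\Delta=|\beta_2-\beta_1|/\sigma$. The optimal asymptotic variance for $\beta_2-\beta_1$ is

$$\sigma^2\Big(\frac1{\pi_1}+\frac1{\pi_2}\Big)\Big\{1-\frac{\Delta^2}{\sinh(\Delta^2)}\Big\}^{-1}. \tag{7}$$

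To see this, work in units with $\sigma=1$. The variance is the minimum of $E\psi^2$ over $\psi\perp\mathcal T$ with $E\psi s=(-1,1)^T$. Centering given $W$ and averaging within subgroups preserve these constraints, so we may take $\psi=\psi_k(e)$ on $S_k$, with mean zero.

Orthogonality to $\mathcal T_F$ makes $\pi_1\psi_1+\pi_2\psi_2$ a multiple of $e$, and the constraint on $E\psi s$ makes that multiple zero. Hence $u=\pi_2\psi_2=-\pi_1\psi_1$ must satisfy $E\varepsilon u(\varepsilon)=1$ and be orthogonal to $1$ and $\exp(\pm\Delta e)$. By symmetry, the projection of $e$ on these three functions is its projection on $\sinh(\Delta e)$. Its squared norm is $\Delta^2/\sinh(\Delta^2)$, which gives (7).

**Table 1.** Optimal variance divided by oracle variance in Example 1.

| $\Delta$ | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| Ratio | 96.7 | 6.71 | 1.92 | 1.17 | 1.002 |

The price is negligible for well-separated groups and grows like $6/\Delta^4$ as $\Delta\to0$.

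**Example 2.** *General regression with normal errors.* Let $K\ge2$ and $v\ne0$. Then

$$E\{v^Ts\,(L_k-1)\mid W\}=X_g^Tv\,(m_k-m_g)/\sigma^2,$$

which is nonzero with positive probability for some $k$. So $E(v^Ts^*)^2<E(v^Ts)^2$, and $V_*-\sigma^2(EX_gX_g^T)^{-1}$ is positive definite. Every coefficient loses accuracy relative to the oracle, including the homogeneous effect $\gamma$.

## 5. Discussion

The aim of LSC is achievable at the parametric rate, and the right benchmark for it is $V_*$. The oracle covariance is attainable, or approachable, under finite perimeter only in one or two dimensions.

The results are asymptotic for fixed $K$ and $d$. They assume continuous covariates and an error distribution common to all subgroups. The initial step is a nonconvex minimization in fixed dimension, and we make no claim about its practical speed or finite-sample accuracy. The exact local minimax risk for $d=2$ and finite $\varrho$ is not determined here.

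## Supplementary Materials

Constants $C$ may depend on the model but not on $n$. The symbols $\tilde O$ and $\tilde O_P$ hide powers of $\log n$.

### S.1. Proof of Lemma 3.1

We use two elementary facts.

**(F1)** Let $m_1',\dots,m_J'$ be linear combinations of the features, and suppose that $m_g(w)+a\in\{m_j'(w)\}_j$ for almost every $w$. Then each $m_k+a$ equals some $m_j'$ on a set of positive measure, and hence everywhere by (C1). If the $m_j'$ are the $m_j$, finiteness forces $a=0$. Similarly, $X_g^Tv=0$ almost everywhere forces $v=0$, and $m_1(w),\dots,m_K(w)$ are distinct for almost every $w$.

**(F2)** If a family of monic polynomials of degree $j$ has no common root and $k\ge j$, their multiples by polynomials of degree at most $k$ span all polynomials of degree at most $j+k$. Indeed, choose a member $p$ and a linear combination $\bar p$ of members that vanishes at no root of $p$. Given $q$, solve $b\bar p\equiv q\pmod p$ with $\deg b<j$. Then $(q-b\bar p)/p$ has degree at most $k$.

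Put $u_l=\omega_l\phi(l\tau)$, and define a linear functional on polynomials of degree at most $2J$ by $\mathcal L(\zeta^l)=u_l$. Let

$$p_w(\zeta)=\prod_{j=1}^J\big[\zeta-e^{i\tau\{m_j(w;\vartheta)-m_g(w)\}}\big].$$

Direct calculation gives $E(\Psi_r\mid W=w)=e^{i(J+r)\tau m_g(w)}\mathcal L(\zeta^rp_w)$. All angles in $p_w$ have modulus at most $4\tau<\pi$, so equal roots have equal angles. We discard null sets of $w$ without further mention.

(i) Suppose that $\mathcal L(qp_w)=0$ whenever $\deg q\le J$. Since $\mathcal L(1)=1$, (F2) shows that the $p_w$ have a common root $e^{i\tau a}$. By (F1), every $m_k+a$ is one of the $m_j(\cdot;\vartheta)$. Thus $J=K$ and $\vartheta=\theta+a\iota$ after relabeling.

The polynomials $\tilde p_w=p_w/(\zeta-e^{i\tau a})$ have no common root, again by (F1). So (F2) gives $\mathcal L\{(\zeta-e^{i\tau a})q\}=0$ for $\deg q\le2K-1$, that is, $u_l=e^{il\tau a}$. The converse is immediate.

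(ii) At $a=0$, the functional $\mathcal L$ is evaluation at 1. The derivative vanishes exactly when

$$\dot{\mathcal L}\{(\zeta-1)\tilde p_wq\}=i\tau\,X_g(w)^Tv\;\tilde p_w(1)q(1),\qquad \deg q\le K.$$

Take $q=\tilde p_{w'}$ and interchange $w$ and $w'$. Since $\tilde p_w(1)\ne0$, the function $X_g^Tv$ is a constant $\alpha$, and $v=\alpha\iota$ by (F1). Now (F2) gives $\dot{\mathcal L}\{(\zeta-1)q\}=i\tau\alpha q(1)$ for $\deg q\le 2K-1$. As $\dot u_0=0$, we obtain $\dot u_l=il\tau\alpha$. ∎

The proof remains valid for uncentered errors and $\|m_k\|_\infty\le2$, provided $\phi\ne0$ on $[-1,1]$.

### S.2. The Initial Estimators

When $E\varepsilon^4<1$, call $(\theta_n,F_n,g_n)\in\mathcal U_n(c,\infty)$, with $c$ fixed, a *local sequence*. Write $E_n$ for expectation under it and $\eta_n$ for its parameter. Plain $E$ and $\eta$ refer to the fixed model. If $|u|+|\partial_yu|\le B(1+y^2)$, then

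$$|E_nu(W,Y)-Eu(W,Y)|\le CBn^{-1/2},\qquad \operatorname{Var}_n(P_nu)\le CB^2/n. \tag{S1}$$

For the first bound, change $g$, $\theta$ and $F$ in turn. The last change is controlled by Cauchy–Schwarz, the Hellinger bound and the fourth moments. In particular, $\eta_n-\eta=\tilde O(n^{-1/2})$.

**Lemma S.1.** Under (C1)–(C3), and also along every local sequence, $P(\hat K=K)\to1$ and

$$|\tilde\theta-\theta|+\|\tilde\chi-\chi\|_\infty+\max_k\|\tilde U_k-U_k\|_\infty=O_P(n^{-1/2}),\qquad \tilde\eta-\eta=\tilde O_P(n^{-1/2}).$$

*Proof.* Let $\Phi$ be $\Phi_n$ with $E$ in place of $P_n$. Put $a_0=K^{-1}\sum_km_k(0)$ and $\theta^\circ=\theta-a_0\iota$, and let $\omega^\circ$ correspond to the error $\varepsilon+a_0$. Apply Lemma 3.1 to this representation of the model.

By compactness, $\min\Phi>0$ for $J<K$. For $J=K$, the only zeros are the relabelings of $(\theta^\circ,\omega^\circ)$. At these points, the smooth map $(\vartheta,\omega)\mapsto(E1_Q\Psi_r)_{Q,r}\in\ell^\infty$ has an injective derivative on the subspace $\sum_jm_j(0;\vartheta)=0$. The domain is finite dimensional. Taylor expansion and compactness therefore bound $\Phi$ below by a positive multiple of the distance to its zeros.

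The dyadic cubes form a VC class, and $\Psi_r$ is bounded and uniformly Lipschitz in its parameters. The functions $1_Q\Psi_r$ thus have polynomial uniform covering numbers. For such a bounded class, the expected maximal deviation of sample means is at most $Cn^{-1/2}$ under every law (van der Vaart and Wellner 1996, Theorem 2.14.1). Together with (S1), this gives $\sup|\Phi_n-\Phi|=O_P(n^{-1/2})$. Hence $\hat K=K$ with probability tending to one, and $(\tilde\vartheta,\tilde\omega)$ is root-$n$ consistent for $(\theta^\circ,\omega^\circ)$.

The functions $\chi$ and $U_k$ are smooth in the parameters and unchanged by the shift in Lemma 3.1(i). This proves the claims about them. By (3), the ratio in (5) is $a_0+O_P(n^{-1/2})$.

For (6), put $d_Q(t)=E(1_Q\chi e^{itm_g})$, so that $E(1_Q\chi e^{itY})=\phi(t)d_Q(t)$. All the averages in (6) are within $\tilde O_P(n^{-1/2})$ of these targets. Outside a set of probability $o(1)$, the map $g$ agrees with a labeling that is constant on each cube of side $M^{-2}$. On each such cube, $tm_k$ varies by $O(1/M)$. Hence $\sum_Q|d_Q(t)|\to E\chi>0$ uniformly over our frequencies, and $\sum_Q|d_Q(t)|^2\ge M^{-2d}/C$. The last claim follows. ∎

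### S.3. Approximating the Efficient Influence Function

Let $\mathcal C_M$ be the space of functions $\psi(w,e)=b(w)^T\rho\{w,m_g(w)+e;\eta\}$, where $b$ is any dyadic step function. These spaces increase with $M$. Let $\mathcal C$ be their union, and put $\bar\psi(e)=E\psi(W,e)$.

Each $\psi(w,\cdot)$ lies in the span $\mathcal V_M$ of the coordinates of $T$. Differentiating (4) gives

$$\mathcal J(\psi):=-E(b^T\partial_\eta\rho)=E(b^TA\,\partial_\eta\mu_g)=\big(E[X_g\partial_e\psi],\ \text{trigonometric coefficients of }\bar\psi\big). \tag{S2}$$

Call $\psi$ *calibrated for $a$* if $\mathcal J(\psi)=(a,0)$. This property does not depend on $M$.

**Lemma S.2.** (i) For every $a$, the space $\mathcal C$ contains a function calibrated for $a$.

(ii) If $F$ is regular, $V_*$ exists, and $\psi_a^*=a^TV_*s^*$ is an $L^2$ limit of such functions.

*Proof.* (i) Fix $M\ge2K$. If $\mathcal J$ is not onto, some direction $(v,\dot\nu)\ne0$ satisfies $A\dot\mu_g=0$ almost everywhere. Then $\dot\mu_g$ lies in the span of the $\mu_k$.

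With $J=K$ and $\omega_l=1/\phi(l\tau)$, write $\Psi_r=q_r(w;\eta)^TT(y)$. We have $q_r^T\mu_k=0$ identically in $\eta$, so $\dot q_r^T\mu_g=-q_r^T\dot\mu_g=0$. Lemma 3.1(ii) yields $v=\alpha\iota$ and $\dot\phi(l\tau)=-il\tau\alpha\phi(l\tau)$ for $l\le2K$.

Thus the coordinates of $\dot\mu_g$ used by the $U_k$ vanish, and $0=A\dot\mu_g=\chi\dot\mu_g$. The second coordinate gives $\alpha=0$, and the others give $\dot\nu=0$. This is a contradiction.

(ii) By (4), every $\psi\in\mathcal C$ is centered given $W$ and orthogonal to $\mathcal T_g$. Integration by parts gives $E(X_g\partial_e\psi)=E\psi s$. A calibrated $\psi$ is also orthogonal to $\mathcal T_F$, since $\bar\psi$ is affine. So $E\psi s^*=a$, and (i) shows that $Es^*s^{*T}$ is nonsingular.

*Step 1: the two nuisance spaces are separated.* Let $H_0$ be the space of centered functions in $L^2(F)$. Let $\Pi_w$ project onto the span of $L_k(w,\cdot)-1$, $k\ne g(w)$. A finitely supported signed measure $\sigma$ with $f*\sigma=0$ is zero, because its Fourier transform is analytic and vanishes near the origin. The $K-1$ spanning functions are therefore linearly independent for almost every $w$.

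The operator $\mathcal K=E\Pi_W$ is positive with trace $K-1$, hence compact. We claim that $\|\mathcal K\|<1$. Otherwise some $r\ne0$ satisfies $\Pi_wr=r$ almost everywhere. Then $rf=f*\sigma_w$, where $\sigma_w$ has total mass zero and is supported on $\{m_k(w)-m_g(w)\}_k$. By the uniqueness just shown, $\sigma_w$ does not depend on $w$. Being nonzero with mass zero, it has an atom away from the origin. This contradicts (F1).

*Step 2: finitely many frequencies.* Let $R_M$ project $H_0$ onto $\mathcal V_M\cap H_0$. The frequencies become dense, so $R_M\to I$ strongly. Let $\Pi_{M,w}$ project onto the span of the $R_M\{L_k(w,\cdot)-1\}$. Linear independence gives $\|\Pi_{M,w}-\Pi_w\|\to0$ almost everywhere. Hence $\mathcal K_M=E\Pi_{M,W}\to\mathcal K$ in norm, and $(I-\mathcal K_M)^{-1}$ is uniformly bounded for large $M$.

Put $N_{M,w}=R_M-\Pi_{M,w}$. Let $\mathcal N_M$ consist of the square integrable $\psi$ with $\psi(w,\cdot)$ in the range of $N_{M,w}$.

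Apply the following construction to each coordinate of $\psi^*=V_*s^*$. That coordinate is centered given $W$ and is annihilated by $\Pi_w$. Its average $\bar\psi^*$ is a multiple of $e$. So $\psi_M=N_{M,w}\psi^*\to\psi^*$, and $r_M=\bar\psi^*-\bar\psi_M$ lies in $\mathcal V_M\cap H_0$ and tends to zero. Define

$$\psi_M'=\psi_M+N_{M,w}(I-\mathcal K_M)^{-1}r_M .$$

Since $EN_{M,W}=R_M-\mathcal K_M$, we have $\bar\psi_M'=\bar\psi^*$, and $\psi_M'\to\psi^*$. As $E\psi^*s^T=I$, the function $a^T(E\psi_M's^T)^{-1}\psi_M'$ is a calibrated element of $\mathcal N_M$ and converges to $\psi_a^*$.

*Step 3: step functions.* Where $\chi(w)>0$, the rows of $A(w)$ span the annihilator of the $\mu_k(w)$. Equivalently, the coordinates of $\rho\{w,m_g(w)+\cdot\}$ span the range of $N_{M,w}$. An element of $\mathcal N_M$ orthogonal to $\mathcal C_M$ is therefore zero, so $\mathcal C_M$ is dense in $\mathcal N_M$. For fixed $M$, calibration consists of finitely many continuous linear equations. A dense subspace is dense in every nonempty closed affine set of finite codimension, which finishes the proof. ∎

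### S.4. Proofs of Theorems 3.1 and 3.2(a)

The first statement of Theorem 3.1 is in Lemma S.1. Now assume $E\varepsilon^4<1$ and work along a local sequence.

Let $\Omega=EGG^T$ and $D=E\partial_\eta G$ at $\eta$. The dimension of $G$ is $\tilde O(1)$. Near $\eta$, the function $G$ and its first two derivatives are $\tilde O(1)(1+|y|)$. By (S1) and Lemma S.1, both $\hat\Omega-\Omega$ and $\hat D-D$ are $\tilde O_P(n^{-1/2})$.

Fix $a$, put $\bar a=(a,0)$, and let the deterministic vector $b_n$ minimize

$$b^T\Omega b+\lambda|b|^2+\lambda^{-1}|D^Tb+\bar a|^2. \tag{S3}$$

The vector $\hat b=\hat Ba$ minimizes the sample version. Let $\psi_n\in\mathcal C$ correspond to $b_n^TG$. Any fixed calibrated $\psi\in\mathcal C$ is eventually of the form $b^TG$ with $|b|=O(M^d)$. So the minimum of (S3) is at most $E\psi^2+o(1)$, and

$$\limsup_n E\psi_n^2\le E\psi^2,\qquad |b_n|=O(\lambda^{-1/2}),\qquad |D^Tb_n+\bar a|=O(\lambda^{1/2}). \tag{S4}$$

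The matrix $\hat\Omega+\lambda I+\lambda^{-1}\hat D\hat D^T$ has inverse of norm at most $\lambda^{-1}$. Subtracting the two sets of normal equations gives

$$|\hat b-b_n|=\tilde O_P(\lambda^{-5/2}n^{-1/2})=\tilde O_P(n^{-1/4}).$$

Taylor expansion gives $\bar G=P_nG(\eta_n)+D(\tilde\eta-\eta_n)+\tilde O_P(n^{-1})$. Hence

$$\begin{aligned}a^T(\hat\theta-\theta_n)&=b_n^TP_nG(\eta_n)+(D^Tb_n+\bar a)^T(\tilde\eta-\eta_n)+\tilde O_P(n^{-3/4})\\&=b_n^TP_nG(\eta_n)+o_P(n^{-1/2}).\end{aligned}$$

By (4), the summands $b_n^TG(\eta_n)$ have mean exactly zero, whatever $g_n$ is. Their variance is $E\psi_n^2+o(1)$ by (S1), and their fourth moment is $\tilde O(\lambda^{-2})=o(n)$. This proves Theorem 3.1. The same bounds give $a^T\hat Va=E\psi_n^2+o_P(1)$.

For regular $F$, Lemma S.2 and (S4) give $\limsup E\psi_n^2\le a^TV_*a$. By (S2) and (S4), $E\psi_ns\to a$ and the trigonometric part of $\bar\psi_n$ tends uniformly to zero. Thus $E\psi_nu\to0$ for $u\in\mathcal T_F+\mathcal T_g$, and by boundedness for all $u\in\mathcal T$. It follows that $E\psi_n\psi_a^*\to a^TV_*a=E\psi_a^{*2}$, so $\psi_n\to\psi_a^*$ in $L^2$.

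Lyapunov's theorem now gives $\sqrt n(\hat\theta-\theta_n)\Rightarrow N(0,V_*)$ along every local sequence. This proves Theorem 3.2(a). ∎

### S.5. Proof of Theorem 3.2(b) and (c)

*Step 1: random labels.* Take a vector $v$, a bounded Lipschitz $r\in\mathcal T_F$, and nonnegative dyadic step functions $c_k$. For small $t\ge0$, let $\theta_t=\theta+tv$, $f_t=(1+tr)f$ and $q_{t,k}=f_t\{y-m_k(w;\theta_t)\}$. Give $Y$ the conditional density

$$p_t=q_{t,g}+t\sum_kc_k(w)(q_{t,k}-q_{t,g}).$$

This path is differentiable in quadratic mean, with score $u=v^Ts+r+\sum_kc_k(L_k-1)$. For $\sqrt{q_{t,g}}$, this is the standard consequence of finite Fisher information. In the variable $e=y-m_g(w;\theta_t)$, the remaining quotient $(\sqrt{p_t}-\sqrt{q_{t,g}})/t$ converges pointwise. It is dominated by $C\sup_{|a|\le2}f(e-a)/\sqrt{f(e)}$, which is square integrable.

The parameter is well defined on these paths for small $t$. Indeed, the equations $E(\Psi_r\mid W)=0$ and the population version of (5) hold for random labels. By the injective derivative in Lemma S.1, they determine $\theta$ locally.

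The scores form a convex cone whose closed span contains $\psi^*=V_*s^*$, and $E\psi^*u=v$. Under exactly these conditions, the local asymptotic minimax theorem (van der Vaart 1998, Theorem 25.21) states that

$$\sup_I\liminf_n\max_{u\in I}E_{p_{1/\sqrt n}}\ell\{\sqrt n(\check\theta-\theta_{1/\sqrt n})\}\ge E\ell\{N(0,V_*)\}, \tag{S5}$$

where $I$ ranges over finite sets of paths.

*Step 2: deterministic labels.* Fix a path and put $t=n^{-1/2}$. Divide the domain into dyadic cubes of side $h$, with $nh^d\to0$. Independently for each cube $Q$, overwrite $g$ on all of $Q$ by label $k$ with probability $\epsilon_k=tc_k(Q)$, and otherwise leave it unchanged. This is a prior on deterministic partitions $g'$. We compare the resulting mixture of the sample laws at $(\theta_t,f_t,g')$ with independent sampling from $p_t$.

Condition on the covariates. Both laws factor over cubes. Let $N_Q$ count the points in $Q$, and let $\Lambda_{ki}=q_{t,k}/q_{t,g}$ at observation $i$. Under $(\theta_t,f_t,g)$, these ratios have mean 1 and second moment at most a constant $\kappa$. The two likelihood ratios on $Q$ are

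$$A_Q=1+\sum_k\epsilon_k\Big(\prod_{i\in Q}\Lambda_{ki}-1\Big),\qquad B_Q=\prod_{i\in Q}\Big\{1+\sum_k\epsilon_k(\Lambda_{ki}-1)\Big\}.$$

They coincide when $N_Q\le1$. With $\epsilon=\sum_k\epsilon_k$, each has variance at most $\epsilon^2(1+\kappa)^{N_Q}$. Using $|\sqrt a-1|\le|a-1|$, we get

$$E(\sqrt{A_Q}-\sqrt{B_Q})^2\le Cn^{-1}(1+\kappa)^{N_Q}1\{N_Q\ge2\}.$$

Averaging the right side over the binomial count gives $O\{n^{-1}(nh^d)^2\}$. Squared Hellinger distance is subadditive over products. Summing over the $h^{-d}$ cubes, the squared distance between the two sample laws is $O(nh^d)\to0$.

*Step 3: the prior stays in the neighborhood.* By Chebyshev's inequality, $P\{g'(W)\ne g(W)\}\le Cn^{-1/2}$ with prior probability tending to one. Overwriting $Q$ changes $1_{S_k}$ by a function of $BV$ norm at most $h^d+2dh^{d-1}+|D1_{S_k}|(\operatorname{int}Q)$. So if each cube is overwritten with probability at most $\epsilon$,

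$$E\|g'-g\|_{BV}\le\epsilon\{K+2dK/h+\operatorname{Per}(g)\}. \tag{S6}$$

For (b), take $h\asymp n^{-2}$. For (c), take $h\asymp n^{-2/5}$. Then $nh^d\to0$ because $d\ge3$, and (S6) is $O(n^{-1/10})$.

In either case, for every finite $I$ there is a $c$ such that all its priors concentrate on $\mathcal U_n(c,\varrho)$. Since $\ell$ is bounded, (S5) gives the result. ∎

### S.6. Proof of Theorem 3.3

#### Impossibility for $d\ge2$

Coupling the covariates and errors gives $|r_n(g)-r_n(g')|\le nP\{g(W)\ne g'(W)\}$. So $r_n$ is continuous on $\mathcal G$.

Fix $g$, and put $a_0=E|m_1-m_2|/6>0$. For some $k\in\{1,2\}$ we have $E|m_k-m_g|\ge3a_0$. Hence some finite union $B$ of dyadic cubes satisfies $|E1_B(m_k-m_g)|\ge a_0$. Given $L\ge1$, independently overwrite each cube of side $h\asymp Ln^{-1/d}$ in $B$ by label $k$, with probability $c/\sqrt n$. Draw the data from the resulting $g'$, and call their marginal law $\mathbb Q_n$.

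Let $H=EX_gX_g^T$. The least squares equations give

$$\sqrt n\{\hat\theta^{\rm or}(g)-\hat\theta^{\rm or}(g')\}=H^{-1}\sqrt nP_nX_g(m_{g'}-m_g)+o_P(1)\ \to\ cH^{-1}E1_BX_g(m_k-m_g)$$

in probability. For the last step, the conditional variance given the covariates is $O(n^{-3/2}\sum_QN_Q^2)=o_P(1)$. Multiplying the limit by $\iota^TH=EX_g^T$ shows that its norm is at least $ca_0/C$. Fix $c$, independent of $g$ and $L$, so that this norm is at least 3.

Given the covariates, the second moment of $d\mathbb Q_n/dP_g^n$ is at most $e^{Z}$, where $Z=c^2n^{-1}\sum_Q\kappa^{N_Q}$. Also $EZ$ is bounded by a constant depending on $L$ but not on $g$ or $n$. Markov's inequality and Cauchy–Schwarz give $\mathbb Q_n(A)\le1/4+C_LP_g^n(A)^{1/2}$ for every event $A$.

Take $A=\{\sqrt n|\check\theta-\hat\theta^{\rm or}(g)|\ge1\}$, so that $P_g^n(A)\le r_n(g)$. On its complement, $\sqrt n|\check\theta-\hat\theta^{\rm or}(g')|\ge1$ except with probability $o(1)$. Therefore

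$$Er_n(g')\ge\tfrac34-C_Lr_n(g)^{1/2}-o(1),\qquad E\|g'-g\|_{BV}\le CL^{-1}n^{1/d-1/2}+o(1), \tag{S7}$$

where the second bound is (S6).

If $d\ge3$, take $L=1$ and choose $\Gamma_0>0$ with $\Gamma_0+C_1\Gamma_0^{1/2}<3/4$. By (S7), none of the closed sets $\{g:\sup_{n\ge n_0}r_n(g)\le\Gamma_0\}$ contains a ball. Their union contains $\{\Gamma<\Gamma_0\}$, which proves (c).

If $d=2$, the set $\{\Gamma=0\}$ is the union over $n_0$ of the sets $\{\Gamma=0,\ \sup_{n\ge n_0}r_n\le1/4\}$. Suppose one of these is dense in a ball. By continuity, $r_n\le1/4$ throughout that ball for $n\ge n_0$. Choose $g$ in the ball with $\Gamma(\check\theta,g)=0$. Choose $L$ so large that $g'$ eventually lies in the ball with probability at least $3/4$. Then $Er_n(g')\le1/2$, contradicting (S7). This proves the negative part of (b).

#### Construction for $d\le2$

Let $N$ be fixed and large if $d=2$, and let $N=\log n$ if $d=1$. Put $\delta=N^{-1/12}$. Constants below do not depend on $N$.

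Split the data into five nearly equal folds. For each target fold, use one other fold to compute $\tilde\chi$ and $\tilde u_k=\tilde U_k/\tilde\chi$. Call this the initial fold and the remaining three the voting folds.

Take coarse dyadic cubes $R$ of side $\asymp n^{-1/8}$, and let $R^*$ be the union of $R$ and the cubes touching it. Discard $R$ if $\inf_{R^*}\tilde\chi<\delta$. When $d=2$, also discard it unless some $\tilde u_k$ has average above $1-\delta$ over the initial-fold points in $R^*$.

Divide the retained cubes into fine dyadic cubes $Q$ of side $h\asymp(N/n)^{1/d}$. Discard $Q$ if some voting fold has no point in it. On every other $Q$, let $a_1,a_2,a_3$ be the three voting-fold averages of $\tilde u_k$, and set

$$\hat I_k=\operatorname{Maj}(a_1,a_2,a_3):=a_1a_2+a_1a_3+a_2a_3-2a_1a_2a_3 .$$

Put $\hat I_k=0$ on discarded cubes. Using for each observation the weights built for its own fold, define

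$$\check\theta^{(N)}=\Big(P_n\sum_k\hat I_kX_kX_k^T\Big)^{-1}P_n\sum_k\hat I_kX_kY.$$

The oracle is the same expression with $1_{S_k}$ in place of $\hat I_k$.

*Step 1: screening.* By Lemma S.1, with probability tending to one, $\hat K=K$ and $|\tilde u_k-U_k/\chi|\le n^{-1/3}$ wherever $\tilde\chi\ge\delta$. We work on this event. For $d=2$, Hoeffding's inequality and (3) show that the screening averages are uniformly within $o_P(1)$ of $P(S_k\mid R^*)$. By the Lebesgue density theorem, the discarded coarse cubes have mass at most $P(\chi\le2\delta)+o_P(1)$. This bound also holds for $d=1$. The discarded fine cubes have expected mass at most $3e^{-N/C}$.

Fix $k$. Let $i_Q\in\{0,1\}$ be nearest to $P(S_k\mid Q)$, and let $\pi_Q$ be the distance between them. Put $\Lambda=\sum P(Q)\pi_Q$, summed over the fine cubes in retained coarse cubes. The $L^1$ Poincaré inequality on each cube gives

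$$\Lambda\le Ch\,|D1_{S_k}|(\text{retained coarse cubes}).$$

For $d=1$, this is $O(\log n/n)$. For $d=2$, we use De Giorgi's theorem that $S_k$ has Lebesgue density $1/2$ at $|D1_{S_k}|$-almost every point (Ambrosio, Fusco, and Pallara 2000, sec. 3.5). At such a point, eventually $\max_jP(S_j\mid R^*)\le1-c_0$, where $c_0>0$ depends only on the density bounds in (C1). If $\delta<c_0$, the point is discarded with probability tending to one. Bounded convergence gives $\sqrt n\Lambda=o_P(1)$ for $d=2$ as well.

*Step 2: voting.* Condition on the initial fold and on the counts $N_{Q,j}$ of the voting folds. The votes are then independent across folds and cubes. They are bounded by $C/\delta$, have variance at most $C\delta^{-2}/N_{Q,j}$, and have means within $e_Q=\pi_Q+n^{-1/3}$ of $i_Q$.

The polynomial $\operatorname{Maj}$ has no terms of degree below two, and $\operatorname{Maj}(1-a)=1-\operatorname{Maj}(a)$. On a retained cube this gives

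$$|E\hat I_k-i_Q|\le Ce_Q^2,\qquad E(\hat I_k-i_Q)^2\le C\delta^{-6}\Big(\sum_{j<j'}\frac1{N_{Q,j}N_{Q,j'}}+e_Q^2\Big).$$

Let $\mathcal E=\sum_QP(Q)E(\hat I_k-i_Q)^2$, summed over retained cubes. Since $E(N_{Q,j}^{-1};N_{Q,j}\ge1)\le C/N$, the average of $N\mathcal E$ over the counts is at most $CN^{-1/2}+o_P(1)$.

*Step 3: comparison with the oracle.* At $\theta$, the two estimating equations differ by a sum, over folds and $k$, of averages of $(\hat I_k-1_{S_k})X_k(Y-m_k)$. Given the other folds, this quantity has mean

$$\int(\hat I_k-1_{S_k})X_k(m_g-m_k)\,dP.$$

The integrand vanishes on discarded cubes. By Step 2, the integral has conditional mean $O(\Lambda+n^{-2/3})=o_P(n^{-1/2})$ and conditional variance at most $CN\mathcal E/n$.

The target-fold average has variance at most $Cn^{-1}\|\hat I_k-1_{S_k}\|_{L^2(P)}^2$ about this integral. The conditional mean of the squared norm is at most $C(\text{discarded mass}+\mathcal E+\Lambda)$. The same norm controls the difference between the two Gram matrices, and the oracle Gram matrix converges to the nonsingular $H$.

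Consequently $\sqrt n(\check\theta^{(N)}-\hat\theta^{\rm or})\to0$ in probability. For $d=1$ this holds as $n\to\infty$. For $d=2$ it holds as $n\to\infty$ and then $N\to\infty$. This proves (a) and the rest of (b). ∎
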